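# Permissive Nash Equilibria in Games with Discount Factor 1/k: One Exponential per Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-strategy allows a set of moves after each history. A profile of multi-strategies is a permissive Nash equilibrium if every way of resolving its choices is a Nash equilibrium. Goeminne and Monmege introduced this notion for reachability games and proposed discounted gains as a further case. We settle this case for turn-based games whose discount factor is the inverse of an integer, with penalties counted along outcomes and numbers written in binary. For every $n\ge2$, the existence of a permissive Nash equilibrium with bounded penalties in an $n$-player game is $n$-EXPSPACE-complete. It is TOWER-complete when $n$ is part of the input. The same holds if some outcome, or every outcome, must reach prescribed gains. Memory of $(n+1)$-fold exponential size always suffices and is sometimes necessary.

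## 1 Introduction

The components of a reactive system often have separate goals. They are then modelled as the players of a game on a graph, and synthesis aims at an equilibrium: a joint behaviour that no component wishes to leave. An equilibrium that prescribes one action in each situation is fragile, because that action may be unavailable at run time. A *permissive equilibrium* [11] offers several actions and remains an equilibrium whichever ones are taken. Each forbidden action incurs a *penalty*, and one asks for a permissive equilibrium with small penalties.

For reachability objectives and unary penalty bounds, this question is in PSPACE [11]. We show that the situation is very different for discounted sums. A player who is offered two actions must be indifferent between all the plays that may follow. With reachability objectives, these plays agree on one bit. With discounted sums they agree on a real number, which can encode an infinite word. Each player can impose such an agreement at a different point of the game, and each of them adds one exponential to the complexity.

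**Related works.** Permissive strategies for two-player games appear in [2], and penalties in [5]; see also [8]. Goeminne and Monmege [11] define permissive Nash and subgame perfect equilibria, characterize their outcomes by trees, and list discounted games among the directions left to explore. Our definitions and our characterization adapt theirs.

Brice, Raskin and van den Bogaard [7] check in polynomial time whether all profiles described by a *given* nondeterministic machine are equilibria of a discounted-sum game. For arbitrary rational discount factors, the constrained existence of ordinary equilibria is at least as hard as the target discounted-sum problem [4, 6, 7]. Factors $1/k$ avoid this obstacle, because finite automata can then compare discounted sums [1, 3]. Equilibrium constraints have also been used to encode computations in randomized equilibria [19].

One exponential per player is typical of games with hierarchical *imperfect* information [13, 14]. Our games have perfect information, but our algorithm borrows the iterated subset construction of that area [12]. The lower bound uses Stockmeyer's nested counters [18], as in the analysis of quantified temporal logic [17], and a register in the style of [9].

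**Contribution.** Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $n$-EXPSPACE consists of the problems decidable in space $\exp_n(\mathrm{poly})$. TOWER allows a tower of exponentials whose height is elementary in the input size, and hardness for it refers to elementary reductions [15].

We study the three decision problems of [11] for Nash equilibria. As in that article's result on Nash equilibria, penalties incurred after a deviation are unconstrained. For each discount factor $1/k$ with $k\ge2$ an integer, and numbers in binary, we prove the following.

- With $n\ge2$ players, the three problems are **$n$-EXPSPACE-complete**. With arbitrarily many players, they are **TOWER-complete** (Theorems 8 and 13). Without penalty bounds they are in PSPACE (Remark 9).
- Every positive instance has a finite-memory solution. For each $n\ge2$, the memory needed in the worst case is $(n+1)$-fold exponential (Theorem 8 and Corollary 14).

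The lower bounds hold for every rational discount factor, with all penalty bounds equal to $0$. With one more player, whose penalty is unconstrained, the hardness results also hold for unit penalty weights and for subgame perfect equilibria (Corollary 15).

Proofs that are sketched or omitted in the main text are given in full in the appendix.

## 2 Multiplayer discounted-sum games

A *discounted-sum game* has a set of players $N=\{1,\dots,n\}$, a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $(V_i)_{i\in N}$ of $V$, an initial vertex $v_0$, rewards $r_i\colon E\to\mathbb Q$, and a rational discount factor $\lambda\in(0,1)$. Player $i$ *owns* the vertices of $V_i$. We write $\mathrm{Succ}(v)$ for the set of successors of $v$.

A *play* is an infinite path and a *history* is a non-empty finite path. A history belongs to the owner of its last vertex. The gain of player $i$ on a play $\rho$ is
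$$\mathrm{Gain}_i(\rho)=\sum_{t\ge0}\lambda^t\,r_i(\rho_t,\rho_{t+1}).$$
We write $r$ and $\mathrm{Gain}$ for the corresponding vectors, and compare vectors componentwise. If $\rho$ starts in $u\in\mathrm{Succ}(v)$, then
$$\mathrm{Gain}(v\rho)=r(v,u)+\lambda\,\mathrm{Gain}(\rho).\tag{1}$$

A *strategy* of player $i$ selects a successor after each of his histories from $v_0$. A profile $\sigma$ of strategies determines one play, its *outcome*. It is a *Nash equilibrium* (NE) if no player can increase his gain by changing only his own strategy. It is a *subgame perfect equilibrium* (SPE) if this remains true after every history. Every discounted-sum game has an SPE [10].

Let $\mathrm{val}_i(u)$ be the value from $u$ of the zero-sum game in which player $i$ maximizes $\mathrm{Gain}_i$ against all the others. Both sides have memoryless strategies that are optimal from every vertex [16, 20]. Hence $\mathrm{val}_i(u)$ is the gain of a lasso with at most $|V|$ vertices. It is a rational of polynomial bit size, and enumerating memoryless strategies computes it in polynomial space. For an edge $(v,u)$ with $v\in V_i$, put
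$$\mathrm{dev}(v,u)=r_i(v,u)+\lambda\,\mathrm{val}_i(u).$$

## 3 Permissiveness in strategies

A *multi-strategy* of player $i$ assigns a non-empty set of *allowed* successors to each of his histories from $v_0$. The edges to the other successors are *blocked*. A strategy is *consistent* with it if it always selects an allowed successor.

A profile $\Theta$ of multi-strategies is a *permissive NE* (resp. *permissive SPE*) if all consistent profiles are NEs (resp. SPEs). The *outcomes* of $\Theta$ are those of the consistent profiles. We say that $\Theta$ has *memory $\kappa$* if the allowed set depends only on the current vertex and on the state of a $\kappa$-state deterministic automaton reading the history.

**Definition 1 (Penalties [5, 11]).** Let $w\colon E\to\mathbb N$ be a weight function. The penalty of player $i$ along a play is the sum, over the prefixes that belong to him, of the weights of the edges blocked there. His *main penalty* $\mathrm{MPenalty}_i(\Theta)$ is the supremum of this quantity over the outcomes of $\Theta$.

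**Example 2.** Let $\lambda=1/3$. Player 1 owns only $v_0$, from which edges of weight $1$ lead into disjoint subgraphs owned by player 2. The rewards of player 1 are in $\{0,1\}$ and those of player 2 are $0$.

To have penalty $0$, player 1 must allow every edge at $v_0$. All outcomes must then give him the same gain, and this gain determines his sequence of rewards. So a permissive NE in which he has penalty $0$ exists exactly when one infinite reward sequence can be produced in all the subgraphs.

Given thresholds $x\in(\mathbb Q\cup\{-\infty\})^n$, a play is *winning* if its gain is at least $x$. In the following problems, all numbers are written in binary.

**Problem 1 (Constrained penalty).** Given a game, weights $w$ and bounds $m\in(\mathbb N\cup\{\infty\})^n$, is there a permissive NE $\Theta$ with $\mathrm{MPenalty}_i(\Theta)\le m_i$ for all $i$?

**Problem 2 (Weakly winning).** Given also $x$, is there such a $\Theta$ with at least one winning outcome?

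**Problem 3 (Strongly winning).** Given also $x$, is there such a $\Theta$ whose outcomes are all winning?

## 4 Characterization of permissive Nash equilibria

**Trees.** A *tree* rooted at $v$ is a non-empty prefix-closed set of histories from $v$, called *nodes*, in which every node has a child. A *branch* is a play whose prefixes are all nodes. A *continuation* of a node $hu$ is a play $\rho$ from $u$ such that $h\rho$ is a branch. The prefixes of these continuations form the *subtree* at $hu$.

An edge is blocked at a node if it leaves the last vertex of the node and does not lead to a child. Penalties of a tree are then defined as in Definition 1. The prefixes of the outcomes of $\Theta$ form its *outcome tree*. The branches of this tree are the outcomes of $\Theta$, and its penalties are the main penalties of $\Theta$.

**Definition 3.** A tree is *good* if the following conditions hold at every node $h$, where $v\in V_i$ is the last vertex of $h$.

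- **(I)** *Resistance to internal deviations.* If $h$ has at least two children, then $\mathrm{Gain}_i$ is constant on the continuations of $h$.
- **(E)** *Resistance to external deviations.* If $(v,u)$ is blocked at $h$, then $\mathrm{Gain}_i(\rho)\ge\mathrm{dev}(v,u)$ for every continuation $\rho$ of $h$.

Subtrees of good trees are good.

**Theorem 4.** *For any discount factor, a tree rooted at $v_0$ is the outcome tree of a permissive NE if and only if it is good.*

*Proof sketch.* A violation of (I) or (E) yields a consistent profile with a profitable deviation. Conversely, the players follow the tree and jointly punish the first player who leaves it. ◀

## 5 Computation of permissive Nash equilibria

In this section $\lambda=1/k$ for an integer $k\ge2$, which may be part of the input. After scaling rewards and thresholds by a common denominator of polynomial bit size, we assume that the rewards, the finite thresholds and the numbers $\mathrm{dev}(v,u)$ are integers.

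Let $B=1+2\max_{i,e}|r_i(e)|$. All gains, and thus all numbers $\mathrm{dev}(v,u)$, lie in $[-B,B]$. We raise thresholds below $-B$ to $-B$, and reject if a threshold exceeds $B$. Write $\bot=(-B,\dots,-B)$.

### 5.1 Configurations

All requirements other than (I) can be checked with exponentially many states.

A *configuration* is a tuple $c=(v,b,x^\forall,x^\exists)$ with $v\in V$ and $x^\forall,x^\exists\in\{-B,\dots,B\}^n$. The budget $b_i$ lies in $\{0,\dots,m_i\}$ if $m_i$ is finite, and is $\infty$ otherwise. A tree rooted at $v$ *meets* $c$ if it satisfies (E), its penalties are at most $b$, all its branches have gain at least $x^\forall$, and some branch has gain at least $x^\exists$.

By Theorem 4, Problems 1, 2 and 3 ask for a good tree meeting, respectively,
$$(v_0,m,\bot,\bot),\qquad(v_0,m,\bot,x),\qquad(v_0,m,x,\bot).$$

Let $v\in V_i$. A *move* at $c$ is a pair $(A,u^*)$ with $u^*\in A\subseteq\mathrm{Succ}(v)$. It determines the following vectors.

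- $b'$ is obtained from $b$ by subtracting $\sum_{u\in\mathrm{Succ}(v)\setminus A}w(v,u)$ from $b_i$.
- $\hat x$ is obtained from $x^\forall$ by replacing its $i$-th entry with the maximum of that entry and all $\mathrm{dev}(v,u)$ for $u\in\mathrm{Succ}(v)\setminus A$.

For a vector $x$, let $x/u$ have entries $\max\bigl(-B,\,k(x_j-r_j(v,u))\bigr)$. Put
$$c_{u^*}=(u^*,b',\hat x/u^*,x^\exists/u^*),\qquad c_u=(u,b',\hat x/u,\bot)\quad\text{for }u\in A\setminus\{u^*\}.$$
The move is *legal* if every $c_u$ with $u\in A$ is a configuration.

**Lemma 5.**

1. *If a tree meets $c$, there is a legal move $(A,u^*)$ at $c$ such that $A$ gives the children of the root, and the subtree at each child $u$ meets $c_u$.*
2. *Suppose that the nodes of a tree are labelled by configurations, and that the children of each node and their labels are given by a legal move at its label. Then the tree meets the label of its root.*

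### 5.2 Symbolic states

Below a branching node of player $i$, his gain is fixed. We represent it as an integer plus an infinite sequence of base-$k$ digits, which all the branches below that node must share.

For $S\subseteq N$, an *$S$-letter* is an element of $\{0,\dots,k-1\}^S$. There is exactly one $\emptyset$-letter. For an infinite word $\omega$ of $S$-letters, put $[\omega]=\sum_{t\ge0}k^{-t-1}\omega_t\in[0,1]^S$. Let $Z=\{-B-1,\dots,B\}$.

**Definition 6.** By downward induction on $S$, we define a set $Q_S$ of states, and transitions $q\xrightarrow{a}U$ where $q\in Q_S$, $U\subseteq Q_S$ and $a$ is an $S$-letter. We write $U\Rightarrow_a U'$ if every state of $U$ has an $a$-transition to a subset of $U'$.

There are two kinds of states:

- *plain states* $(c,z)$, where $c$ is a configuration and $z\in Z^S$;
- *set states* $[i,U]$, where $i\notin S$ and $U\subseteq Q_{S\cup\{i\}}$.

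A *lift* of a plain state $(c,z)$ is either $(c,z)$ itself, or a set state $[i,\{(c,z')\}]$ where $z'$ extends $z$ to $S\cup\{i\}$. The transitions are the following.

- $[i,U]\xrightarrow{a}\{[i,U']\}$, if $U\Rightarrow_{a'}U'$ for some $(S\cup\{i\})$-letter $a'$ extending $a$.
- $(c,z)\xrightarrow{a}\{q_u\mid u\in A\}$, if there is a legal move $(A,u^*)$ at $c$ with the following two properties, where $v$ is the vertex of $c$. First, $|A|=1$ or the owner of $v$ is in $S$. Second, for each $u\in A$, the vector
$$z_u=\bigl(k(z_j-r_j(v,u))+a_j\bigr)_{j\in S}\tag{2}$$
lies in $Z^S$, and $q_u$ is a lift of $(c_u,z_u)$.

A *run* of $q$ on $\omega$ is an infinite sequence $\{q\}\Rightarrow_{\omega_0}U_1\Rightarrow_{\omega_1}U_2\cdots$. A state is *live* if it has a run on some word.

**Proposition 7.** *Let $\lambda=1/k$. A good tree meets a configuration $c$ if and only if some lift of $c$, viewed as a plain state of $Q_\emptyset$, is live. In that case, the tree can be chosen with at most $(\max_S|Q_S|)^{n+1}$ distinct subtrees.*

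*Proof sketch.* A plain state $(c,z)$ reading $\omega$ promises that the players of $S$ gain exactly $z+[\omega]$. When a new player branches, (I) provides his gain, and a lift adds him to $S$. A set state advances all the branches below that point together, so that they use the same digits. ◀

### 5.3 Decision problems over permissive Nash equilibria

**Theorem 8.** *For discount factors $1/k$, Problems 1, 2 and 3 with $n$ players are decidable in space $\exp_n(\mathrm{poly})$. Every positive instance has a solution with memory $\exp_{n+1}(\mathrm{poly})$. Both polynomials are in the input size and are independent of $n$.*

*Proof.* Let $C\ge n+1$ bound the number of plain states of every $Q_S$. We can choose $C$ and a polynomially bounded $p$ so that $2^p$ bounds $2C$, the number of letters, and the number of transitions of any plain state.

Put $f(0)=C$ and $f(j+1)=C+n2^{f(j)}$. Then $|Q_S|\le f(n-|S|)$, and $2f(j+1)\le(2n+2)2^{f(j)}\le2^{2f(j)}$. Hence
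$$|Q_S|\le\exp_{n-|S|+1}(p).\tag{3}$$

The algorithm avoids constructing $Q_\emptyset$. It first builds the states and transitions for all $S\ne\emptyset$, in time polynomial in $\exp_n(p)$.

It then determines, for each player $i$, the live plain states $q$ of $Q_{\{i\}}$. Such a state is live if and only if a $\Rightarrow$-sequence of $2^{|Q_{\{i\}}|}$ steps starts from $\{q\}$, since a sequence of that length repeats a set. The sequence can be guessed while storing only two consecutive sets and a counter. By Savitch's theorem, this takes space polynomial in $\exp_n(p)$.

A state $[i,\{q\}]\in Q_\emptyset$ is live exactly when $q$ is. As there is only one $\emptyset$-letter, the live plain states of $Q_\emptyset$ form the largest set $Y$ of plain states each of which has a transition into $Y$ together with these live set states. This greatest fixed point is computed in exponential time. Proposition 7 now gives the answer.

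For the memory bound, apply the construction of Theorem 4 to the tree of Proposition 7. It suffices to remember the current subtree or, after a deviation, the player being punished. By (3), this takes $\exp_{n+1}(\mathrm{poly})$ states. ◀

**Remark 9.** If all $m_i$ are $\infty$, a solution can be replaced by one of its consistent profiles. By Theorem 4 and Lemma 5, it is then enough to find an infinite sequence of legal moves with $|A|=1$. For $\lambda=1/k$, this is in PSPACE for any number of players.

## 6 Hardness of permissive equilibria

In this section, $\lambda\in(0,1)$ is any fixed rational and $n\ge2$.

### 6.1 From temporal formulas to games

Let $\Gamma$ be a finite alphabet and let $D=2^\nu$ with $\nu\ge1$. A *data word* is a sequence $(\gamma_t,d_t)_{t\ge0}$ over $\Gamma\times\{0,\dots,D-1\}$. Formulas are evaluated at a position $t$, with a *register* $y\in\{0,\dots,D-1\}$ and sets of *marks* $P_2,\dots,P_n\subseteq\mathbb N$. The atoms are:

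- *letter tests*, that is, non-empty subsets of $\Gamma$, which hold if they contain $\gamma_t$;
- $P_j$ and $\neg P_j$, which test whether $t\in P_j$;
- $d=0$, $d=D-1$, $d=y$ and $d=y+1$, where $d$ stands for $d_t$.

Formulas are built from atoms with $\wedge$, $\vee$ and the following operators. There is no general negation.

- $\mathsf X\psi$: $\psi$ holds at $t+1$.
- ${\downarrow}\mathsf X\psi$: $\psi$ holds at $t+1$ with the register set to $d_t$.
- $\mathsf G\psi$: $\psi$ holds at all positions from $t$ on.
- $\psi\,\mathsf W\,\chi$: either $\mathsf G\psi$ holds, or $\chi$ holds at some $u\ge t$ and $\psi$ holds throughout $[t,u)$.
- $\exists P_j\,\psi$: $\psi$ holds at $t$ for some choice of $P_j$.

An *$n$-sentence* is a formula without free marks in which **no quantifier $\exists P_j$ lies in the scope of another quantifier with the same index $j$**. It is *satisfiable* if it holds at position $0$ of some data word, with $y=0$.

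**Proposition 10.** *From an $n$-sentence $\varphi$ one can build, in time polynomial in $|\varphi|+|\Gamma|+\nu+n$, an $n$-player game with discount factor $\lambda$ and weights in $\{0,1\}$ that has a permissive NE with all main penalties $0$ if and only if $\varphi$ is satisfiable.*

We describe the game here and prove its correctness in Appendix C. The gain of player 1 will encode the data word, and the gain of player $j\ge2$ will encode $P_j$.

**Vertices.** Three kinds of vertices offer a decision.

- A *choice* belongs to player 1, and its outgoing edges have weight $0$.
- A *split* has two outgoing edges of weight $1$.
- A *guard* belongs to player 2. It has an edge of weight $1$ that continues the game, and an edge of weight $0$ to a sink.

All other vertices, including the sink, belong to player 1 and have one outgoing edge, of weight $0$.

**Rounds.** Round $t$ handles position $t$ and starts with a current formula. Round $0$ starts with $\varphi\wedge\mathsf{Ref}$, where $\mathsf{Ref}$ is a new symbol. Each round has three phases.

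1. *Evaluation.* A disjunction is a choice between its two sides. A conjunction is a split of player 1 between its two sides. A formula $\exists P_j\,\psi$ is a split of player $j$, both of whose edges continue with $\psi$. We read $\mathsf G\psi$ as $\psi\wedge\mathsf{XG}\psi$, and $\psi\,\mathsf W\,\chi$ as $\chi\vee(\psi\wedge\mathsf X(\psi\,\mathsf W\,\chi))$. After $O(|\varphi|)$ steps, the current formula is an atom, $\mathsf X\psi$, ${\downarrow}\mathsf X\psi$ or $\mathsf{Ref}$.

2. *Declaration.* Successive choices declare a letter $\gamma$, bits $p_2,\dots,p_n$, and two numbers $d,y\in\{0,\dots,D-1\}$. The bits of $d$ and $y$ are chosen in pairs, least significant first. If the formula is an atom, we offer only the choices that can be completed to a declaration satisfying it, with $p_j$ as the truth value of $P_j$. Every atom admits such a declaration, and one carry bit suffices to enforce it. If the formula is $\mathsf{Ref}$, we impose $y=0$. Define $y'=d$ if the formula is ${\downarrow}\mathsf X\psi$, and $y'=y$ otherwise.

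3. *Guard.* Idle edges lead to a guard. The next round starts with $\psi$ after $\mathsf X\psi$ or ${\downarrow}\mathsf X\psi$, with $\mathsf{Ref}$ after $\mathsf{Ref}$, and with the trivial test $\Gamma$ after an atom.

A vertex records only the current formula, the progress of the round, the last decision and the carry. Let $K=D|\Gamma|$. The idle edges give every round the same number $L$ of edges, where $L$ is polynomial and large enough that
$$\mu:=\lambda^L\le\frac1{4KD}.$$

**Rewards.** Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$. Measured from its start, a round pays
$$D\gamma+d+K(y-\mu y')\ \text{ to player 1},\qquad p_j\ \text{ to player }j\ge2.\tag{4}$$
Each amount is a sum of contributions of single choices. A choice made $s$ edges after the start of the round carries its contribution multiplied by $\lambda^{-s}$. The term $-K\mu y'$ is cancelled exactly when the next round declares the register value $y'$. This is how polynomially many vertices maintain a $\nu$-bit register.

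All other rewards are $0$, except on the loop at the sink. Let $H$ be the largest absolute value of a reward defined so far, divided by $1-\lambda$. The loop pays $-2H/\mu$ to every player. All rewards have polynomial bit size.

### 6.2 Nested counters

Let $R_j=\exp_{j+1}(\nu)$, so that $R_0=D$ and $R_{j+1}=2^{R_j}$. Put
$$\ell_0=1,\qquad\ell_{j+1}=\ell_jR_j,\qquad\mathrm{dig}_j(t)=\lfloor t/\ell_j\rfloor\bmod R_j.$$
A *$j$-block* is an interval $[t,t+\ell_j)$ with $\ell_j\mid t$. Letters carry Boolean propositions $s_0,\dots,s_{n+1}$ for block starts, $b_1,\dots,b_n$ for bits, and $c_1,\dots,c_n$ for carries.

For $j\ge1$, a data word is *$j$-regular* if:

- $d_t=\mathrm{dig}_0(t)$ for all $t$;
- for $0\le i\le j$, $s_i$ holds exactly at the multiples of $\ell_i$;
- for $1\le i<j$, every multiple $t$ of $\ell_i$ and every $a<R_{i-1}$, the value of $b_i$ at $t+a\ell_{i-1}$ is bit number $a$ of $\mathrm{dig}_i(t)$, counting from the least significant.

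For a proposition or mark $\tau$, and for $j\ge1$, define
$$\begin{aligned}
\langle\tau\rangle\psi&=\mathsf X\bigl(\neg\tau\ \mathsf W\ (\tau\wedge\psi)\bigr),\\
\mathsf{Some}_j\,\psi&=\psi\vee\mathsf X\bigl(\neg s_j\ \mathsf W\ (\neg s_j\wedge\psi)\bigr),\\
\mathsf{All}_j\,\psi&=\psi\wedge\mathsf X\bigl((\neg s_{j-1}\vee\psi)\ \mathsf W\ s_j\bigr).
\end{aligned}$$
The first formula evaluates $\psi$ at the first later position satisfying $\tau$, if there is one. At the start of a $j$-block of a $j$-regular word, $\mathsf{Some}_j\,\psi$ says that $\psi$ holds somewhere in the block. At such a position, $\mathsf{All}_j\,\psi$ says that $\psi$ holds at the start of each $(j-1)$-block inside it.

For a letter test $\alpha$, define $\mathsf{Match}_1(\tau,\alpha)={\downarrow}\langle\tau\rangle\,\mathsf{Some}_1(d=y\wedge\alpha)$ and, for $2\le j\le n$,
$$\begin{aligned}
\mathsf{Match}_j(\tau,\alpha)=\exists P_j\Bigl[\ &\mathsf X(\neg P_j\,\mathsf W\,\tau)\ \wedge\ \langle\tau\rangle\mathsf{Some}_jP_j\ \wedge\ \langle P_j\rangle(s_{j-1}\wedge\alpha)\\
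&\wedge\ \mathsf{All}_{j-1}\bigvee_{\beta\in\{b_{j-1},\neg b_{j-1}\}}\bigl(\beta\wedge\mathsf{Match}_{j-1}(P_j,\beta)\bigr)\Bigr].
\end{aligned}$$
Nested quantifiers have strictly decreasing indices, so these formulas may be used in $n$-sentences.

**Lemma 11.** *Let $1\le j\le n$ and let $\tau$ be $s_j$ or, if $j<n$, $P_{j+1}$. In a $j$-regular word, let $t$ be a multiple of $\ell_{j-1}$. Suppose that the first position $u>t$ satisfying $\tau$ exists and is a multiple of $\ell_j$. Then $\mathsf{Match}_j(\tau,\alpha)$ holds at $t$ if and only if $\alpha$ holds at $u+(t\bmod\ell_j)$.*

Put $\mathsf{Shift}_j(\alpha)=\mathsf{Match}_j(s_j,\alpha)$. At a multiple $t$ of $\ell_{j-1}$ in a $j$-regular word, this formula says that $\alpha$ holds at $t+\ell_j$. It lets us increment the counter of the next level.

**Lemma 12.** *There is a satisfiable $n$-sentence $\mathsf{Reg}$, of size $2^{O(n)}$, all of whose models are $(n+1)$-regular. It constrains only the data and the propositions $s_i,b_i,c_i$.*

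### 6.3 Lower bounds

**Theorem 13.** *Fix a rational $\lambda\in(0,1)$. For each $n\ge2$, Problems 1, 2 and 3 with $n$ players are $n$-EXPSPACE-hard, even with weights in $\{0,1\}$ and all penalty bounds $0$. They are TOWER-hard when $n$ is part of the input. If $1/\lambda$ is an integer, they are complete for these classes.*

*Proof.* Membership is Theorem 8. For hardness it suffices to treat Problem 1, which is the case $x=(-\infty,\dots,-\infty)$ of the other two.

Take a deterministic one-tape machine deciding a language of $n$-EXPSPACE, and an input for it. Choose $\nu$ polynomial in the input length so that the input and the computation fit in $R-2$ cells, where $R=R_{n-1}=\exp_n(\nu)$.

Write each machine configuration as $\#$ followed by $R-1$ cells, with the state attached to the scanned cell. Let the halting configuration repeat forever, and concatenate all configurations into a sequence $\pi_0\pi_1\cdots$. There is a function $F$, depending only on the machine, such that
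$$\pi_{i+1+R}=F(\pi_i,\pi_{i+1},\pi_{i+2})\qquad(i\ge0).$$
This recurrence and the symbols $\pi_0,\dots,\pi_R$ determine the sequence.

Add to each letter a component holding such a symbol. Position $i\ell_{n-1}$ is meant to hold $\pi_i$. Write $s$ for $s_{n-1}$, and let $\pi_0\cdots\pi_q$ be the initial configuration without its trailing blanks. Let $\varphi$ be the conjunction of $\mathsf{Reg}$ and the following formulas:
$$\pi_0\wedge\langle s\rangle\Bigl(\pi_1\wedge\cdots\langle s\rangle\bigl(\pi_q\wedge\mathsf X((\neg s\vee\mathit{blank})\,\mathsf W\,s_n)\bigr)\cdots\Bigr)\ \wedge\ \langle s_n\rangle\#,$$
$$\mathsf G\Bigl(\neg s\vee\bigvee_{a,a',a''}\bigl(a\wedge\langle s\rangle(a'\wedge\langle s\rangle a''\wedge\mathsf{Shift}_n(F(a,a',a'')))\bigr)\Bigr),$$
$$\mathsf G(\neg s\vee\neg\mathit{rejecting}).$$
In a model of $\mathsf{Reg}$, the first formula fixes $\pi_0,\dots,\pi_R$. The second imposes the recurrence, by Lemma 11 and because $\ell_n=R\,\ell_{n-1}$. So $\varphi$ is satisfiable exactly when the machine accepts. For fixed $n$, the sentence and its alphabet have polynomial size, and Proposition 10 gives a polynomial reduction.

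For a language in TOWER, the machine uses space $\exp_{e(l)}(1)$ on inputs of length $l$, for some elementary function $e$. Take $n=e(l)+2$ and $\nu=l+2$. The sentence and its alphabet have size $2^{O(n)}\mathrm{poly}(l)$, so the reduction is elementary. ◀

**Corollary 14.** *Fix $n\ge2$ and a rational $\lambda\in(0,1)$. For all large $\nu$, there is a positive $n$-player instance of Problem 1, of size polynomial in $\nu$, that has no solution with memory less than $\exp_{n+1}(\nu)$.*

**Corollary 15.** *Fix a rational $\lambda\in(0,1)$. For each $n\ge2$, Problem 1 with $n+1$ players is $n$-EXPSPACE-hard even if all weights are $1$ and all bounds are $0$ or $\infty$. Under these restrictions, it is TOWER-hard for arbitrarily many players. Both statements also hold with permissive SPEs in place of permissive NEs.*

## 7 Conclusion

For discount factors $1/k$, we have determined the complexity of permissive Nash equilibria with bounded main penalties, for every number $n\ge2$ of players. By the space hierarchy theorem, each additional player makes the problem strictly harder. No polynomial-space procedure like that of [11] exists, even for two players. Permissiveness is the cause, since the same questions without penalty bounds are in PSPACE.

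Our algorithm needs $1/\lambda$ to be an integer, so that (2) stays in the integers. It also needs the best punishments to have computable rational values. We therefore claim no upper bound for other discount factors, for permissive SPEs, or for bounded penalties after a deviation. The register in our reduction relies on rewards written in binary, and it would be interesting to know the exact complexity for fixed $n$ and unary rewards.

## References

1. S. Bansal, S. Chaudhuri, M. Y. Vardi. Comparator automata in quantitative verification. *FoSSaCS*, 2018.
2. J. Bernet, D. Janin, I. Walukiewicz. Permissive strategies: from parity games to safety games. *RAIRO Theor. Informatics Appl.* 36(3), 2002.
3. U. Boker, T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Log. Methods Comput. Sci.* 10(1), 2014.
4. U. Boker, T. A. Henzinger, J. Otop. The target discounted-sum problem. *LICS*, 2015. arXiv:2511.22979.
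5. P. Bouyer, M. Duflot, N. Markey, G. Renault. Measuring permissivity in finite games. *CONCUR*, 2009.
6. L. Brice. *Equilibria in Multiplayer Graph Games: An Algorithmic Study*. PhD thesis, Université libre de Bruxelles. arXiv:2605.19954.
7. L. Brice, J.-F. Raskin, M. van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913.
8. T. Brihaye, A. Goeminne. Multi-weighted reachability games and their application to permissiveness. arXiv:2308.09625.
9. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log.* 10(3), 2009.
10. D. Fudenberg, D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *J. Economic Theory* 31(2), 1983.
11. A. Goeminne, B. Monmege. Permissive equilibria in multiplayer reachability games. *CSL*, LIPIcs 326, article 23, 2025. arXiv:2411.13296.
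12. O. Kupferman, M. Y. Vardi. Synthesizing distributed systems. *LICS*, 2001.
13. G. L. Peterson, J. H. Reif. Multiple-person alternation. *FOCS*, 1979.
14. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
15. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
16. L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39(10), 1953.
17. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theor. Comput. Sci.* 49, 1987.
18. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
19. M. Ummels, D. Wojtczak. The complexity of Nash equilibria in limit-average games. *CONCUR*, 2011. arXiv:1109.6220.
20. U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theor. Comput. Sci.* 158, 1996.

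## A Proofs of Section 4: Characterization of permissive Nash equilibria

**Proof of Theorem 4.** Let $T$ be the outcome tree of a permissive NE $\Theta$, and let $h\in T$ end in $v\in V_i$.

Suppose that (I) fails at $h$. Then two continuations with different gains for $i$ pass through different children of $h$. Indeed, if two continuations with different gains use the same child, then one of them differs in gain from a continuation through another child. Call the two continuations $\rho$ and $\rho'$, with $\mathrm{Gain}_i(\rho)<\mathrm{Gain}_i(\rho')$. Some profile consistent with $\Theta$ follows $h$ and then $\rho$, and follows $\rho'$ if the first edge of $\rho'$ is taken at $h$. In this profile, player $i$ profits by switching at $h$, a contradiction.

Suppose that (E) fails at $h$ for an edge $(v,u)$ and a continuation $\rho$. Take a consistent profile that follows $h$ and then $\rho$. Player $i$ profits by moving to $u$ and playing optimally afterwards, again a contradiction.

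Conversely, let $T$ be good. At a node of $T$, let $\Theta$ allow exactly its children. At a history outside $T$, let $i$ own its longest prefix in $T$. All the other players then follow a fixed memoryless optimal strategy against $i$, and $i$ plays arbitrarily. The outcome tree of $\Theta$ is $T$.

Let $\sigma$ be consistent with $\Theta$, with outcome $\rho$. Let $\rho'\neq\rho$ be the outcome after a deviation of player $i$. The longest common prefix $h$ of $\rho$ and $\rho'$ is a node of $T$ that belongs to $i$. If $\rho'$ is a branch of $T$, then (I) at $h$ gives $\mathrm{Gain}_i(\rho')=\mathrm{Gain}_i(\rho)$.

Otherwise, let $g$ be the longest prefix of $\rho'$ in $T$. It extends $h$, and it belongs to $i$ because the other players never leave $T$. By the choice of punishment and by (E), every branch $\pi$ through $g$ satisfies $\mathrm{Gain}_i(\rho')\le\mathrm{Gain}_i(\pi)$. If $g=h$, take $\pi=\rho$. If $g\ne h$, then $h$ has two children, and (I) gives $\mathrm{Gain}_i(\pi)=\mathrm{Gain}_i(\rho)$. In both cases the deviation is not profitable. ◀

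## B Proofs of Section 5: Computation of permissive Nash equilibria

**Proof of Lemma 5.** For item 1, let $A$ give the children of the root, and let $u^*$ be the second vertex of a branch with gain at least $x^\exists$. By (E), all branches have gain at least $\hat x$.

By (1), all branches of the subtree at $u$ have gain at least $\hat x/u$, and some branch of the subtree at $u^*$ has gain at least $x^\exists/u^*$. In particular, the entries of these vectors are at most $B$. Each of these subtrees satisfies (E) and has penalties at most $b'$, which also shows $b'\ge0$. So the move is legal and each subtree meets $c_u$.

For item 2, the penalties are within the budget because budgets never become negative. For the gains, suppose that numbers $\xi_t\le B$ satisfy $\xi_{t+1}\ge k(\xi_t-r_j(\rho_t,\rho_{t+1}))$ along a play $\rho$. Then
$$\xi_0\le\sum_{s<t}\lambda^sr_j(\rho_s,\rho_{s+1})+\lambda^tB\quad\text{for all }t,$$
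so $\xi_0\le\mathrm{Gain}_j(\rho)$. Applied to the vectors $\hat x$ along each continuation of each node, this gives (E) and the bound $x^\forall$. Applied to the vectors $x^\exists$ along the branch that always takes $u^*$, it gives the bound $x^\exists$. ◀

**Proof of Proposition 7.**

*From a tree to a run.* Fix $S$. Call a family of pairs $(q,\omega)$ *closed* if each of its pairs has a transition $q\xrightarrow{\omega_0}U$ such that $(q',\omega_{\ge1})$ is in the family for all $q'\in U$. The pairs such that $q$ has a run on $\omega$ form a closed family. Conversely, every pair $(q,\omega)$ of a closed family has a run: let $U_t$ consist of all states paired with $\omega_{\ge t}$.

Say that $((c,z),\omega)$ is *witnessed* if some good tree meets $c$ and all its branches give each $j\in S$ the gain $z_j+[\omega]_j$. It is *directly witnessed* if the tree can be chosen so that its root has one child or belongs to a player of $S$. We prove two claims by downward induction on $S$:

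- (a) if $((c,z),\omega)$ is witnessed but not directly, then some lift of $(c,z)$ has a run on $\omega$;
- (b) if it is directly witnessed, then $(c,z)$ has a run on $\omega$.

For (a), the root of the witness has several children and belongs to some $i\notin S$. By (I), $\mathrm{Gain}_i$ is constant on the branches. Write this constant as an integer of $Z$ plus a base-$k$ expansion. This extends $z$ and $\omega$ to $z'$ and $\omega'$ such that $((c,z'),\omega')$ is directly witnessed for $S\cup\{i\}$. By induction, $(c,z')$ has a run on $\omega'$. Hence $[i,\{(c,z')\}]$ has a run on $\omega$.

For (b), take the move given by Lemma 5(1), and define $z_u$ by (2) with $a=\omega_0$. By (1), the branches of the subtree at $u$ give each $j\in S$ the gain
$$k\bigl(z_j+[\omega]_j-r_j(v,u)\bigr)=(z_u)_j+[\omega_{\ge1}]_j.$$
This gain lies in $[-B,B]$, so $z_u\in Z^S$, and $((c_u,z_u),\omega_{\ge1})$ is witnessed. Either it is directly witnessed, or by (a) some lift of $(c_u,z_u)$ has a run on $\omega_{\ge1}$. So the directly witnessed pairs, together with the pairs that have a run, form a closed family. This proves (b).

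For $S=\emptyset$, the two claims give the first implication of the proposition.

*From a run to a tree.* A *chain* is a sequence $(q_0,\dots,q_s)$ in which $q_0\in Q_\emptyset$ is live, $q_s$ is plain, and for each $j<s$ we have $q_j=[i_j,U_j]$ with $q_{j+1}\in U_j$. Thus $q_j\in Q_{S_j}$, where $S_j=\{i_0,\dots,i_{j-1}\}$, and $s\le n$. There are at most $(\max_S|Q_S|)^{n+1}$ chains.

We define the successors of a chain. Each selection below takes the least possibility in a fixed order. Let $a_0$ be the $\emptyset$-letter, and select a transition $q_0\xrightarrow{a_0}Y_0$ such that all states of $Y_0$ are live. For $j=0,\dots,s-1$, the set $Y_j$ consists of one state $q_j'=[i_j,U_j']$. Select an extension $a_{j+1}$ of $a_j$ with $U_j\Rightarrow_{a_{j+1}}U'_j$, and then a transition $q_{j+1}\xrightarrow{a_{j+1}}Y_{j+1}$ with $Y_{j+1}\subseteq U_j'$. By construction,
$$q_j'\text{ and }a_{j+1}\text{ depend only on }(q_0,\dots,q_j).\tag{5}$$
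Finally, $Y_s=\{q_u\mid u\in A\}$ comes from a legal move. For $u\in A$, the *$u$-successor* of the chain is $(q'_0,\dots,q'_{s-1},q_u)$, followed by the plain state inside $q_u$ if $q_u$ is a set state. This is again a chain.

A live lift of $c$ gives an initial chain in the same way. Unfold the successor relation from this chain into a tree $T$. Each subtree of $T$ is determined by the chain at its root, which gives the bound on the number of subtrees. The configurations at the ends of the chains label $T$ by legal moves. By Lemma 5(2), $T$ meets $c$.

It remains to check (I). Let $h$ be a node of player $i$ with several children, and let $(q_0,\dots,q_s)$ be its chain. By Definition 6, $i\in S_s$. The chain of every descendant of $h$ begins with $s$ set states, for the same players $i_0,\dots,i_{s-1}$. By (5), these states and the letter $a_s$ depend only on the depth of the descendant. Thus the digit $e_t$ used for player $i$ at distance $t$ from $h$ is the same on all continuations.

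Along a continuation $\rho$, let $\zeta_t$ be the $i$-th entry of the vector $z$ in the plain state at distance $t$. Lifts do not change this entry, so (2) gives $\zeta_{t+1}=k(\zeta_t-r_i(\rho_t,\rho_{t+1}))+e_t$. Since $\zeta_t$ is bounded,
$$\mathrm{Gain}_i(\rho)=\zeta_0+\sum_{t\ge0}k^{-t-1}e_t.$$
This does not depend on $\rho$, so $T$ is good. ◀

## C Proofs of Section 6: Hardness of permissive equilibria

**Proof of Proposition 10.** By Theorem 4, we must show that $\varphi$ is satisfiable if and only if the game has a good tree with all penalties $0$.

Consider a play that avoids the sink. Index its declarations by rounds and put $y'_{-1}=0$. Rearranging (4) gives
$$\mathrm{Gain}_1=\sum_{t\ge0}\mu^te_t,\qquad e_t=D\gamma_t+d_t+K(y_t-y'_{t-1}),$$
and $\mathrm{Gain}_j=\sum_t\mu^tp_{j,t}$ for $j\ge2$. All these coefficients are integers of absolute value less than $KD$. If two such sequences first differ at index $t$, their sums differ by at least
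$$\mu^t\Bigl(1-\frac{2KD\mu}{1-\mu}\Bigr)>0.$$
So on plays avoiding the sink, $\mathrm{Gain}_1$ determines $(e_t)_t$ and $\mathrm{Gain}_j$ determines $(p_{j,t})_t$.

*From a tree to a model.* Let $T$ be good with all penalties $0$. No edge of weight $1$ is blocked in $T$. Deleting the nodes that end in the sink therefore leaves a tree $T'$, in which every split has both its children.

The root is a split of player 1. By (I), all branches of $T'$ have the same sequence $(e_t)_t$. Some branch enters $\mathsf{Ref}$. On this branch $y_t=y'_t=0$ for all $t$, so $0\le e_t<K$. Since $0\le D\gamma_t+d_t<K$ on every branch, we obtain two facts:

- all branches of $T'$ declare the same data word;
- on each of them, $y_t=y'_{t-1}$ for all $t$.

Likewise, by (I), all branches of $T'$ through a given split of player $j\ge2$ declare the same bits $(p_{j,t})_t$. Associate with this split the set $P_j=\{t\mid p_{j,t}=1\}$.

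We claim that whenever the evaluation phase of round $t$ reaches a subformula $\psi$ of $\varphi$ at a node of $T'$, the formula $\psi$ holds at position $t$ of the common data word. Here the register is $y'_{t-1}$, and the free marks are those associated with the splits above the node. We use induction on $\psi$.

- An atom is satisfied by the declaration that follows. By the facts above, this declaration gives the actual letter, datum, register and free marks.
- A disjunction has at least one child in $T'$, and a conjunction has both.
- For $\exists P_j\,\chi$, the set associated with the split is a witness.
- For $\mathsf X\chi$ and ${\downarrow}\mathsf X\chi$, a descendant starts round $t+1$ with $\chi$. The value $y'_t$ is $y'_{t-1}$ in the first case and $d_t$ in the second, as required.
- For $\chi\,\mathsf W\,\chi'$, one possibility is that a child carries $\chi'$, which then holds at $t$. Otherwise one descendant carries $\chi$, which holds at $t$, and another starts round $t+1$ with $\chi\,\mathsf W\,\chi'$ and the same register and marks. Iterating, $\chi$ holds until $\chi'$ does, or forever. The case of $\mathsf G\chi$ is the same without the first possibility.

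The root has a child carrying $\varphi$, so $\varphi$ is satisfiable.

*From a model to a tree.* Fix a model of $\varphi$. We build a tree along which the current formula is always true, counting $\mathsf{Ref}$ as true.

- At a split, keep both children. At a guard, keep only the continuing edge. At a disjunction, keep one true side.
- At a split for $\exists P_j\,\psi$, select a witness $P_j$ and use it below both children.
- In each declaration, give the actual letter, datum and register. Declare $p_j=0$ until a split of player $j$ is passed. From then on, forever, declare the bits of the witness selected there.

Once a play has entered $\exists P_j\,\psi$, it meets only subformulas of $\psi$, their unfoldings, and the trivial test. As $\varphi$ is an $n$-sentence, a play passes at most one split of each player $j\ge2$. The tree is therefore well defined. It blocks only edges of weight $0$.

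Every branch has $e_t=D\gamma_t+d_t$, so (I) holds for player 1. The only branching nodes of a player $j\ge2$ are his splits, and all branches through one of them declare the same bits $p_{j,t}$. So (I) holds for him too.

For (E), note that every continuation gives each player at least $-H$. A blocked edge $(v,u)$ either leads from a guard to the sink, or leaves a choice of player 1. In the second case, player 2 can move to the sink at the end of the round. In both cases, the opponents of the owner of $v$ can ensure that the sink is reached within $L$ edges from $v$. Hence
$$\mathrm{dev}(v,u)\le H-\lambda^L\cdot 2H/\mu=-H.$$
The tree is good. ◀

**Proof of Lemma 11.** We use induction on $j$. For $j=1$, the register receives $d_t=t\bmod\ell_1$. The only position of $[u,u+\ell_1)$ with this datum is $u+(t\bmod\ell_1)$, and the claim follows.

Let $j\ge2$ and fix $P_j$. The first three conjuncts together say that the first position $t'>t$ in $P_j$ exists, lies in $[u,u+\ell_j)$, is a multiple of $\ell_{j-1}$, and satisfies $\alpha$.

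Assume that they hold. Then $t'\ge t+\ell_{j-1}$, so $t'$ is also the first position in $P_j$ after each position of $[t,t+\ell_{j-1})$. By induction, the last conjunct says that $b_{j-1}$ has the same value at $t+a\ell_{j-2}$ and at $t'+a\ell_{j-2}$, for every $a<R_{j-2}$. By $j$-regularity, this means $\mathrm{dig}_{j-1}(t)=\mathrm{dig}_{j-1}(t')$, that is, $t'=u+(t\bmod\ell_j)$.

So the formula implies that $\alpha$ holds at $u+(t\bmod\ell_j)$. For the converse, let $P_j$ consist of that position alone. ◀

**Proof of Lemma 12.** A word is $1$-regular exactly when it satisfies
$$\mathsf Gs_0\ \wedge\ s_1\ \wedge\ d=0\ \wedge\ \mathsf G\Bigl(\bigl(d=D-1\wedge\mathsf X(d=0\wedge s_1)\bigr)\vee{\downarrow}\mathsf X(d=y+1\wedge\neg s_1)\Bigr).$$
Let $\mathsf{Reg}$ be the conjunction of this formula and, for $1\le j\le n$, the following three:
$$\mathsf{All}_j\neg b_j\ \wedge\ \mathsf G(\neg s_j\vee c_j),$$
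$$\mathsf G\Bigl(\neg s_{j-1}\vee\bigvee_{b,c\in\{0,1\}}\bigl(b_j=b\ \wedge\ c_j=c\ \wedge\ \langle s_{j-1}\rangle(s_j\vee c_j=bc)\ \wedge\ \mathsf{Shift}_j(b_j=b\oplus c)\bigr)\Bigr),$$
$$\mathsf G\Bigl(\bigl(s_{j+1}\wedge s_j\wedge\mathsf{All}_j\neg b_j\bigr)\vee\bigl(\neg s_{j+1}\wedge(\neg s_j\vee\mathsf{Some}_j(s_{j-1}\wedge b_j))\bigr)\Bigr).$$

In a $j$-regular word, read the values of $b_j$ at the multiples of $\ell_{j-1}$ in a $j$-block as a number of $R_{j-1}$ bits. By Lemma 11, the first two formulas say that the first block holds $0$ and that each block is followed by its successor modulo $R_j$, with $c_j$ as the carry. So the block starting at $t$ holds $\mathrm{dig}_j(t)$.

The third formula says that $s_{j+1}$ holds exactly at the starts of the blocks holding $0$. These are the multiples of $\ell_{j+1}$, so the word is $(j+1)$-regular.

By induction, every model of $\mathsf{Reg}$ is $(n+1)$-regular. Conversely, an $(n+1)$-regular word with the correct carries is a model. Finally, $\mathsf{Match}_j$ contains four copies of $\mathsf{Match}_{j-1}$, so $\mathsf{Reg}$ has size $2^{O(n)}$. ◀

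**Proof of Corollary 14.** Apply Proposition 10 to $\mathsf{Reg}$. This gives a positive instance of size polynomial in $\nu$. Let $\Theta$ be a solution with memory $\kappa$. Consider the outcome that enters $\mathsf{Ref}$ and then always takes the least allowed successor other than the sink. After its first edge, each of its suffixes is determined by a memory state and a vertex, so there are at most $\kappa|V|$ of them.

By the proof of Proposition 10, this outcome declares a model of $\mathsf{Reg}$. In that model, $s_{n+1}$ holds exactly at the multiples of $\ell_{n+1}$. The suffixes starting at rounds $1,\dots,\ell_{n+1}$ are therefore distinct. Hence $\kappa|V|\ge\ell_{n+1}\ge2^\nu\exp_{n+1}(\nu)$, and $|V|\le2^\nu$ for large $\nu$. ◀

**Proof of Corollary 15.** Modify the game of Proposition 10 as follows. Delete the sink, give all choices to a new player $n+1$ whose rewards are $0$, and set all weights to $1$. Put $m_{n+1}=\infty$ and $m_i=0$ for $i\le n$.

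The outcome tree of a permissive NE within these bounds keeps both children at every split. So the first half of the proof of Proposition 10 shows that $\varphi$ is satisfiable. This also covers permissive SPEs, since they are permissive NEs.

Conversely, let $\varphi$ be satisfiable, and build the tree as in the second half of that proof. It satisfies (I), and only player $n+1$ has blocked edges. Let $\Theta$ follow this tree and, once the tree is left, follow a fixed SPE from the vertex reached.

Consider a consistent profile. After a history outside the tree, it is an NE by construction. After a node of the tree, a player $i\le n$ cannot leave the tree by deviating alone, so by (I) he cannot change his gain. Player $n+1$ always gains $0$. Thus $\Theta$ is a permissive SPE within the bounds. The reductions of Theorem 13 now apply to both notions of equilibrium. ◀
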